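# Follow-the-Perturbed-Leader for Decoupled Linear Bandits: Characterizing All Achievable Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret guarantees are achievable in decoupled bandits, where the learner pays for one action and observes another. We allow linear losses, arbitrary compact action sets, and an arbitrary regret budget for each comparator, including comparators that change between blocks of rounds. Against adaptive adversaries, a budget is achievable if and only if it passes a Gaussian test under some experimental design, up to a universal factor and an exponentially small additive term. The same test governs pseudo-regret up to a logarithmic factor. Every budget that passes the test is met by a Follow-the-Perturbed-Leader (FTPL) policy whose exploration is drawn before the game starts. We deduce the Pareto frontier for $K$ arms, the exact order of the price of model selection, and optimal prior-free switching regret on every action set. We also obtain a Best-of-Both-Worlds policy with minimax adversarial regret on every action set.

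## 1 Introduction

In a bandit problem, the learner sees only the loss of the action it takes. Avner et al. (2012) pointed out that many systems are less restrictive: a radio can transmit on one channel while sensing another. In their *decoupled* model, the learner pays for one action and observes a second action of its choice.

With $K$ arms and $T$ rounds, the minimax pseudo-regret is $\Theta(\sqrt{KT})$ with or without decoupling. Later work therefore looked for gains in stochastic environments, where decoupling makes the regret independent of $T$. Rouyer and Seldin (2020) and Jin et al. (2023) attained both rates with one regularized policy, a Best-of-Both-Worlds (BOBW) guarantee. Kim et al. (2026) did so with an FTPL policy that needs no convex solver and no resampling. In all these policies, exploration tracks the current exploitation distribution.

Worst-case regret is only one of many guarantees that a user may want. One may ask for less regret against trusted arms, against simple models, or against comparators that rarely change. With full information, there are general criteria for deciding whether such a request can be met (Cover, 1966; Foster et al., 2015). With bandit feedback, requests have been studied one at a time, and the answer is often negative (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022). This leads to our question:

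> *Which regret guarantees does decoupling make achievable, and how must the learner explore to achieve them?*

**Contributions.** We answer this question for linear losses on arbitrary action sets.

- We characterize the value of the game for every regret budget by one Gaussian expectation, minimized over designs (Theorems 3.1 and 3.2).
- We show that exploration never needs to depend on the observations. If any policy meets a budget, then FTPL with exploration fixed in advance meets a constant multiple of it (Corollary 3.3).
- We evaluate the criterion for $K$ arms, nested linear models and switching comparators (Section 4). The results show that decoupling brings polynomial gains in the adversarial regime.
- Using past estimates as the budget, we obtain a BOBW policy for every action set. Its stochastic regret is bounded by the same Gaussian functional, evaluated at the gaps (Theorem 3.4).

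## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The vectors $g,g'$ are independent standard Gaussians of the appropriate dimension. The letters $c,C$ denote positive universal constants.

### 2.1 Problem setting

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be compact sets of exploration and exploitation actions. We assume that $\mathcal X$ spans $\mathbb R^d$ and that $\mathcal Z$ has at least two points. Put
$$\Theta=\{\theta:|\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\},\qquad D=\max_{z,z'\in\mathcal Z,\ \theta\in\Theta}\langle z-z',\theta\rangle .$$
If $\mathcal Z\subseteq\mathcal X$, then $D\le2$.

In round $t$, a possibly randomized adversary who sees the past chooses $\theta_t\in\Theta$. For each $x\in\mathcal X$, it also chooses a law on $[-1,1]$ with mean $\langle x,\theta_t\rangle$. The learner simultaneously chooses $z_t\in\mathcal Z$ and $x_t\in\mathcal X$. It pays $\langle z_t,\theta_t\rangle$ and sees only a draw $y_t$ from the law of $x_t$. The $K$-armed problem is $\mathcal X=\mathcal Z=\{e_1,\dots,e_K\}$.

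We divide the horizon into $M$ blocks of length $n$, so $T=Mn$, and write $m(t)$ for the block of round $t$. A comparator is a sequence $u\in\mathcal Z^M$, with regret
$$\mathrm{Reg}(u)=\sum_{t=1}^T\langle z_t-u_{m(t)},\theta_t\rangle .$$
The case $M=1$ gives the usual fixed comparators.

A *budget* is any lower semicontinuous function $B:\mathcal Z^M\to(-\infty,\infty]$ that is finite somewhere. Define
$$V(B)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \mathbb E\max_u\{\mathrm{Reg}(u)-B(u)\},$$
$$\overline V(B)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \max_u\{\mathbb E\,\mathrm{Reg}(u)-B(u)\}.$$
Thus $V(B)\le0$ says that $B$ can be met against a comparator chosen in hindsight. The weaker condition $\overline V(B)\le0$ says that it can be met in pseudo-regret.

Let $L\in\mathbb R^{dM}$ collect the block sums of the $\theta_t$, and let $\Phi_B(v)=\max_u\{\langle u,v\rangle-B(u)\}$. This function is convex and Lipschitz, and
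$$\max_u\{\mathrm{Reg}(u)-B(u)\}=\sum_t\langle z_t,\theta_t\rangle+\Phi_B(-L).\tag{1}$$

### 2.2 Previous approaches

Cover (1966) characterized the attainable benchmarks for binary prediction by their average on random sequences. Foster et al. (2015) developed a general full-information theory through offset complexities. Koolen (2013) and Lattimore (2015) studied Pareto frontiers for experts and ordinary bandits. Lu et al. (2024) obtained interval regret $\tilde O(\sqrt{K|I|})$ for $K$ arms with one extra query.

Designs that minimize a Gaussian width come from stochastic linear bandits (Katz-Samuels et al., 2020; Wagenmaker et al., 2021). Closest to our criterion, Maiti et al. (2026) showed that the optimal width characterizes fixed-design pure exploration. They also showed that adaptive sampling can beat it by a polynomial factor.

Our policy uses Gaussian smoothing (Abernethy et al., 2014) and random playout (Rakhlin et al., 2012). Wei (2026) analyzes FTPL for ordinary linear bandits. Our adversary removes whatever the learner has discovered. This idea appears in the bandit PCA lower bound of Blanchard et al. (2026), and our linear version resembles the insider's strategy of Kyle (1985). We also use the proof of Pisier's $K$-convexity bound (Pisier, 1989).

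## 3 FTPL for decoupled linear bandits

### 3.1 Technical challenges

There are three obstacles. First, the learner chooses its own experiments. By the separation of Maiti et al. (2026), i.i.d. environments are too easy to show that a fixed design is optimal.

Second, a general budget has no homogeneity or symmetry, and it may be far below $\sqrt T$ for some comparators. An additive error of order $\sqrt T$ is therefore unaffordable. We need comparisons with Gaussians that hold for every convex function.

Third, a lower bound on pseudo-regret must fix its comparator before the learner decides where to explore.

### 3.2 Proposed policy

**Exploration.** A *design* is a matrix $A=\mathbb E_{x\sim\lambda}[xx^\top]$, where $\lambda$ is a distribution on $\mathcal X$. A *schedule* is a block-diagonal matrix $\mathbf A=\operatorname{diag}(A_1,\dots,A_M)$ of invertible designs. Our criterion is
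$$G(\sigma,B;\mathbf A)=\mathbb E\max_u\big\{\sigma\langle u,\mathbf A^{-1/2}g\rangle-B(u)\big\},\qquad G(\sigma,B)=\inf_{\mathbf A}G(\sigma,B;\mathbf A).$$
Clearly $G(a\sigma,aB)=aG(\sigma,B)$ for $a>0$. By Jensen's inequality, the mean of a convex function of a centered Gaussian is nondecreasing in its covariance. In particular, $G$ is nondecreasing in $\sigma$.

By Kiefer and Wolfowitz (1960), some invertible design $A_0$ satisfies $x^\top A_0^{-1}x\le d$ on $\mathcal X$. Call a schedule *regular* if each block has the form $A_m=(A_0+A_m')/2$ for a design $A_m'$. Regular schedules form a compact convex set. Let $\mathbf A(\sigma,B)$ minimize $G(\sigma,B;\cdot)$ on this set. Since $A_m\succeq A_m'/2$,
$$G(\sigma,B)\le G(\sigma,B;\mathbf A(\sigma,B))\le G(\sqrt2\sigma,B).\tag{2}$$
In block $m$, the policy draws $x_t$ independently from a distribution $\lambda_m$ with design $A_m$.

**Exploitation.** Let $\mathcal R_k$ be the law of $\sqrt s\,g\in\mathbb R^d$, where
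$$s=16d^2+16d\cdot\mathrm{Bin}\big(k,\tfrac1{2d}\big)$$
is independent of $g$. The perturbation $r_t\in\mathbb R^{dM}$ has independent blocks. Block $m$ has law $\mathcal R_k$, where $k$ is the number of its rounds that come after round $t$.

> **Algorithm 1: FTPL with a budget**
>
> **Input:** budget $B$ and regular schedule $\mathbf A$. Set $\hat L_0=0\in\mathbb R^{dM}$.
>
> For $t=1,\dots,T$, with $m=m(t)$:
> 1. Draw a fresh $r_t$ and find $u\in\arg\min_u\{\langle u,\hat L_{t-1}-\mathbf A^{-1/2}r_t\rangle+B(u)/2\}$.
> 2. Exploit $z_t=u_m$. Explore $x_t\sim\lambda_m$ and observe $y_t$.
> 3. Form $\hat L_t$ by adding $\hat\theta_t=A_m^{-1}x_ty_t$ to block $m$ of $\hat L_{t-1}$.

Given the schedule, each round needs one call to the offline optimizer and no resampling.

### 3.3 Theoretical guarantees

Throughout, $n\ge d^2$ and
$$\delta=14DT\sqrt M\,e^{-n/(12d)}.$$
For example, $\delta\le14D/T$ once $n\ge30d\ln T$.

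**Theorem 3.1.** *For every budget $B$, regular schedule $\mathbf A$ and adversary, Algorithm 1 satisfies*
$$\mathbb E\max_u\{\mathrm{Reg}(u)-B(u)\}\le G(12\sqrt n,B;\mathbf A)+\delta .$$
*With $\mathbf A=\mathbf A(12\sqrt n,B)$, the right side is at most $G(17\sqrt n,B)+\delta$.*

The converse applies to all policies, however they explore.

**Theorem 3.2.** *There is a universal $c\in(0,1)$ such that every budget $B$ satisfies*
$$G(c\sqrt n,B)-\delta\ \le\ V(B)\ \le\ G(17\sqrt n,B)+\delta .$$
*Moreover, for every integer $k\ge1$,*
$$\overline V(B)\ge G(c\sqrt n/k,B)-\delta-2^{-k}DdM\sqrt n .$$

The proofs are in Appendices B and C. Homogeneity of $G$ gives the following consequence, with $C=17/c$.

**Corollary 3.3.** *If $V(B)\le0$, then Algorithm 1, run with the budget $CB$, meets it up to an additive $(C+1)\delta$. If only $\overline V(B)\le0$, then for $k=\lceil2\log_2(2T)\rceil$ it meets $CkB$ up to an additive $O(k(\delta+D/T))$.*

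For $M=1$, define the width $W=G(1,0)$. Taking $B=0$ shows that the minimax regret is $\Theta(W\sqrt T)$ for $T\ge Cd^2$, and that the minimax pseudo-regret is smaller by at most $O(\log 2d)$. Here we use $D\le\sqrt{2\pi}W$, proved in Appendix A.1. Some logarithmic loss for pseudo-regret is necessary: with $K$ arms, $W\asymp\sqrt{K\log K}$, while the pseudo-regret is $\Theta(\sqrt{KT})$.

We next consider *stochastically constrained* environments. Here there is an action $z^*$ such that $\langle z-z^*,\theta_t\rangle=\Delta(z)\ge0$ for all $z$ and $t$. This includes i.i.d. losses. Put
$$\Gamma(\Delta)=\int_0^\infty G(t^{-1/2},\Delta)\,dt .$$

**Theorem 3.4.** *An anytime policy that runs Algorithm 1 in doubling epochs has both of the following guarantees for all $T$.*

1. *Against every adversary, $\mathbb E\max_z\mathrm{Reg}(z)\le CW\sqrt{T+d^2}$.*
2. *In every stochastically constrained environment, $\mathbb E\,\mathrm{Reg}(z^*)\le C(\Gamma(\Delta)+Wd)$.*

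*If $\Delta_{\min}=\inf_{z\ne z^*}\Delta(z)>0$, then $\Gamma(\Delta)\le CW^2/\Delta_{\min}$. For $K$ arms with gaps $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$, we have $\Gamma(\Delta)\le C\sum_{k\ge2}(\ln k)/\Delta_k$.*

The policy and proof are in Appendix D. For $K$ arms, Jin et al. (2023) obtain $O\big((K\sum_{k\ge2}\Delta_k^{-2})^{1/2}\big)$. Our gap term is larger by $\log K$ for equal gaps, and smaller by $\sqrt K$ when one small gap dominates.

### 3.4 Proof sketch of the characterization

Given a regular schedule, we change coordinates in each block so that $A_m=I$ (Appendix A.1). The upper bound rests on one inequality: a bounded random step costs no more than an occasional increase of Gaussian variance.

**Lemma 3.5.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $\Psi_k(v)=\mathbb E_{r\sim\mathcal R_k}F(v+r)$. If a random vector $\xi$ satisfies $|\xi|^2\le8d$ and $\mathbb E\xi\xi^\top\preceq I$, then*
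$$\mathbb E[\Psi_k(v+\xi)-\langle\nabla\Psi_k(v),\xi\rangle]\le\Psi_{k+1}(v).$$

For the lower bound, optimality of the schedule implies that no single query is unusually informative.

**Lemma 3.6.** *Use coordinates in which $\mathbf A(\sigma,B)=I$. Let $H\succeq0$ be the Hessian at zero of $v\mapsto\mathbb E\Phi_B(v+\sigma g)$, with diagonal blocks $H_m$.*

1. *Every exploration action $x$ in block $m$ satisfies $x^\top H_mx\le2\operatorname{tr}H_m$.*
2. *If a matrix $N$ satisfies $\operatorname{tr}(HN)\ge\sigma\operatorname{tr}H$, then $\mathbb E\Phi_B(Ng)\ge G(\sigma,B)$.*

**Proof sketch.** The adversary hides a Gaussian vector and plays a small multiple of that vector minus its posterior mean. The learner's expected loss is then zero. The adversary also simulates a second copy of the learner on the negated losses, and conditions on both transcripts. This makes $L$ symmetric.

By Lemma 3.6, half of the prior variance, weighted by $H$, survives any exploration strategy. A convex-order comparison turns this into a lower bound on $\mathbb E\Phi_B(-L)$. For pseudo-regret, we instead extract the part of $\mathbb E[L\mid g]$ that is linear in $g$, which costs the factor $k$.

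## 4 Applications

For $M=1$, call a budget $b$ an *attainable rate* if $\limsup_{T\to\infty}V(\sqrt T\,b)\le0$. Theorem 3.2 gives
$$G(17,b)\le0\ \Longrightarrow\ b\text{ is attainable}\ \Longrightarrow\ G(c,b)\le0 .\tag{3}$$
The Gaussian calculations for this section are in Appendix E.

### 4.1 The Pareto frontier for $K$ arms

**Corollary 4.1.** *Let $1\le b_1\le\dots\le b_K$. If $\sum_k\ln(k+1)/b_k^2\le1$, then $Cb$ is attainable. If $b$ is attainable, then $\sum_k\ln(k+1)/b_k^2\le C$.*

For example, one policy has regret $O(\sqrt{kT}\ln^{3/2}(k+1))$ against every arm $k$. Without decoupling, regret $O(\sqrt T)$ against the first arm forces $\Omega(K\sqrt T)$ against another for large $T$ (Lattimore, 2015).

### 4.2 Model selection

Let $\mathcal X=\mathcal Z$ be the Euclidean unit ball in dimension $d=2^J$. For $0\le j\le J$, model $j$ consists of the actions supported on the first $2^j$ coordinates. Given $b_j>0$, let $b(z)$ be the least $b_j$ among the models containing $z$.

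**Corollary 4.2.** *If $\sum_j4^j/b_j^2\le1$, then $Cb$ is attainable. If $b$ is attainable, then $\sum_j4^j/b_j^2\le C$.*

Model $j$ alone has minimax regret of order $2^j\sqrt T$. The smallest common factor that must be paid for not knowing the model is therefore $\Theta(\sqrt{\log 2d})$.

### 4.3 Switching comparators

Let $S(u)$ be one plus the number of changes in $u\in\mathcal Z^M$.

**Corollary 4.3.** *For all $\mathcal X$ and $\mathcal Z$, the budget $B(u)=CW\sqrt{S(u)T}$ satisfies $V(B)\le\delta$. For every $S\le M$, the minimax regret against the best comparator with $S(u)\le S$ is at least $cW\sqrt{ST/2}-\delta$.*

Thus adapting to the number of switches costs only a constant factor. In ordinary bandits, such adaptation is impossible against adaptive adversaries (Marinov and Zimmert, 2021). Switches inside blocks can be moved to block boundaries at a cost of at most $Dn$ each.

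## 5 Conclusion

One Gaussian expectation decides which regret budgets can be met in decoupled linear bandits, and FTPL with exploration fixed in advance meets all of them up to a constant factor.

Our lower bound uses an adaptive adversary and noisy observations, and a characterization for oblivious adversaries remains open. We do not claim that $\Gamma(\Delta)$ is optimal for every i.i.d. instance. We have also not addressed the cost of computing the schedule, although it is explicit in Sections 4.1 and 4.2.

## A Omitted proofs for lemmas

### A.1 Normalization

Translating $\mathcal Z$, with the budget carried along, changes neither the regret nor $G$. We may therefore assume $0\in\mathcal Z$ when convenient.

Given a regular schedule, in block $m$ we replace $x,z,\theta$ by $A_m^{-1/2}x$, $A_m^{-1/2}z$, $A_m^{1/2}\theta$. This preserves all losses and makes $A_m=I$. In these coordinates,
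$$|x|^2\le2d,\qquad|z-z'|\le D\sqrt{2d}.\tag{4}$$
The first bound follows from $A_m\succeq A_0/2$. It implies that $\Theta$ contains the ball of radius $(2d)^{-1/2}$, which gives the second. Hence $\Phi_B$ is $D\sqrt{2d}$-Lipschitz in each block.

Write $h(v)=\max_{z\in\mathcal Z}\langle z,v\rangle$. Restricting this maximum to two actions shows that every invertible design satisfies
$$|A^{-1/2}(z-z')|\le\sqrt{2\pi}\ \mathbb Eh(A^{-1/2}g).\tag{5}$$
Since $\theta^\top A\theta\le1$ on $\Theta$, Cauchy–Schwarz then gives $D\le\sqrt{2\pi}W$.

### A.2 Proof for the one-step bound (Lemma 3.5)

Let $\varphi_s$ be the density of $N(0,sI)$, and let $F_s=F*\varphi_s$. Take $s\ge16d^2$, $a\in[8d,16d]$ and $|w|^2\le8d$. Cauchy–Schwarz gives $|y|^2/(s+a)\le|y+w|^2/s+|w|^2/a$. Therefore
$$\frac{\varphi_s(y+w)}{\varphi_{s+a}(y)}\le\exp\Big(\frac{ad}{2s}+\frac{|w|^2}{2a}\Big)\le e .$$
The distributional Hessian of $F$ is a positive semidefinite matrix-valued measure. Integrating against it gives $\nabla^2F_s(v+w)\preceq e\nabla^2F_{s+a}(v)$. By Taylor's formula and the heat equation,
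$$\mathbb E[F_s(v+\xi)-F_s(v)-\langle\nabla F_s(v),\xi\rangle]\le\tfrac e2\operatorname{tr}\nabla^2F_{s+a}(v)=e\,\partial_aF_{s+a}(v).$$
Average over $a\in[8d,16d]$. Since $F_s(v)$ is nondecreasing in $s$ and $e/8<1/2$,
$$\mathbb E[F_s(v+\xi)-\langle\nabla F_s(v),\xi\rangle]\le\big(1-\tfrac1{2d}\big)F_s(v)+\tfrac1{2d}F_{s+16d}(v).$$
Averaging over the variance $s$ in the definition of $\mathcal R_k$ proves the lemma. ∎

### A.3 Proof for the optimal schedule (Lemma 3.6)

The gradient of $\Sigma\mapsto\mathbb E\Phi_B(\Sigma^{1/2}g)$ at $\Sigma=\sigma^2I$ is $H/2$. Write $I=A_m=(A_0+A_m')/2$ and move $A_m'$ toward $xx^\top$. The derivative of the objective is $-\frac{\sigma^2}4\operatorname{tr}(H_m(xx^\top-A_m'))$, and it is nonnegative by optimality. As $A_m'\preceq2I$,
$$x^\top H_mx\le\operatorname{tr}(H_mA_m')\le2\operatorname{tr}H_m .$$

For part 2, convexity gives, almost surely,
$$\Phi_B(Ng)\ge\Phi_B(\sigma g)+\langle\nabla\Phi_B(\sigma g),(N-\sigma I)g\rangle .$$
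By Gaussian integration by parts, the last term has mean $\sigma\operatorname{tr}(H(N-\sigma I))\ge0$. Finally, $\mathbb E\Phi_B(\sigma g)\ge G(\sigma,B)$. ∎

## B Regret bound for adversarial bandits (Theorem 3.1)

Normalize as in Appendix A.1, and write $\Phi=\Phi_B$ and $\hat L=\hat L_T$. We identify a vector of round $t$ with its embedding in block $m(t)$.

Condition on the past and on the adversary's choice in round $t$. Then $\hat\theta_t=x_ty_t$ has mean $\theta_t$, second moment at most $I$, and squared norm at most $2d$. Thus $-\hat\theta_t$ and $\pm(\hat\theta_t-\theta_t)$ all satisfy the hypotheses of Lemma 3.5.

For $0\le t\le T$, define $P_t(v)=\frac12\mathbb E\Phi(2(v+r_t))$. Apply Lemma 3.5 in block $m(t)$, after averaging over the other blocks. For each of the three choices of $\xi$, it gives
$$\mathbb E[P_t(v+\xi)-\langle\nabla P_t(v),\xi\rangle]\le P_{t-1}(v).\tag{6}$$
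Also, $P_T(v)\ge\frac12\Phi(2v)$ by Jensen's inequality.

The minimizer in step 1 of Algorithm 1 has conditional mean $\nabla P_t(-\hat L_{t-1})$. Summing (6) with $v=-\hat L_{t-1}$ and $\xi=-\hat\theta_t$ yields
$$\mathbb E\Big[\sum_t\langle z_t,\theta_t\rangle+\tfrac12\Phi(-2\hat L)\Big]\le P_0(0).$$
Summing (6) along the martingale with increments $\hat\theta_t-\theta_t$ yields $\frac12\mathbb E\Phi(2(\hat L-L))\le P_0(0)$. By convexity,
$$\Phi(-L)\le\tfrac12\Phi(-2\hat L)+\tfrac12\Phi(2(\hat L-L)).$$
So the mean of (1) is at most $2P_0(0)=\mathbb E\Phi(2r_0)$.

The variance $s$ in each block of $r_0$ has mean $16d^2+8n\le24n$. Chernoff's bound gives $\mathbb P(s>32n)\le e^{-n/(6d)}$. By (4) and Cauchy–Schwarz, replacing each $s$ by $\min\{s,32n\}$ changes $\mathbb E\Phi(2r_0)$ by at most
$$M\cdot D\sqrt{2d}\cdot2\sqrt d\cdot\sqrt{24n}\,e^{-n/(12d)}\le\delta .$$
After this replacement, the conditional covariance of $2r_0$ is at most $128nI$. Hence $\mathbb E\Phi(2r_0)\le G(12\sqrt n,B;\mathbf A)+\delta$. The last claim of the theorem follows from (2). ∎

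For later use, let $B'$ be any budget. The same martingale argument, with the potential $\mathbb E\Phi_{B'}(v+r_t)$, gives
$$\mathbb E\Phi_{B'}(\pm(\hat L-L))\le\mathbb E\Phi_{B'}(r_0)\le G(12\sqrt n,B';\mathbf A)+\delta .\tag{7}$$

## C Lower bounds (Theorem 3.2)

Fix a smooth odd function $\psi:\mathbb R\to[-\frac12,\frac12]$ that is the identity on $[-\frac14,\frac14]$ and is constant on $[1,\infty)$. Let $\kappa\ge192$ be a universal upper bound on the second derivatives of $-\ln(1\pm\psi)$. Put
$$\varepsilon=(8\kappa n)^{-1/2},\qquad c=(128\kappa)^{-1/2},\qquad\sigma=\frac{c\sqrt n}k=\frac{\varepsilon n}{4k},$$
where $k=1$ for the bound on $V$. Fix a policy, normalize so that $\mathbf A(\sigma,B)=I$, and write $\Phi=\Phi_B$. Let $H$ be as in Lemma 3.6.

### C.1 An ideal game

Draw $g=(g_1,\dots,g_M)\in\mathbb R^{dM}$ and run two copies of the policy with independent seeds. Let $\mathcal F_t$ be generated by both seeds and by both copies' observations through round $t$. Put $a_t=\mathbb E[g\mid\mathcal F_t]$ and
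$$\theta_t=\varepsilon(g-a_{t-1})_{m(t)} .$$
The first copy chooses $(z_t,x_t)$ and receives a sign $y_t$ with mean $\psi(\langle x_t,\theta_t\rangle)$. The second explores $x_t'$ and independently receives a sign $y_t'$ with mean $\psi(-\langle x_t',\theta_t\rangle)$.

With vectors embedded in their blocks, the posterior density of $g$ given $\mathcal F_t$ is proportional to
$$e^{-|g|^2/2}\prod_{s\le t}\big(1+y_s\psi(\varepsilon\langle x_s,g-a_{s-1}\rangle)\big)\big(1+y_s'\psi(-\varepsilon\langle x_s',g-a_{s-1}\rangle)\big).\tag{8}$$
In particular, $a_t$ can be computed from the queries and observations through round $t$. We record three properties.

**(i) Zero loss.** Since $z_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\langle z_t,\theta_t\rangle=0$.

**(ii) Symmetry.** The pair $(g,L)$ has the same law as $(-g,-L)$. To see this, exchange the two copies and negate $g$. If this operation negates $a_0,\dots,a_{t-1}$, it exchanges the two factors of each round in (8). It therefore preserves the joint law through round $t$ and negates $a_t$. Induction from $a_0=0$ proves the claim.

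**(iii) Remaining uncertainty.** The posterior is a product over blocks. The Hessian of its negative log-density at time $T$ is at most
$$J=I+\kappa\varepsilon^2\sum_{t\le T}(x_tx_t^\top+x_t'x_t'^\top).$$
Each block receives $2n$ queries. Using $J^{-1}\succeq2I-J$ and Lemma 3.6(1), we obtain, for every transcript,
$$\operatorname{tr}(HJ^{-1})\ge(1-4\kappa\varepsilon^2n)\operatorname{tr}H=\tfrac12\operatorname{tr}H .\tag{9}$$

### C.2 An admissible adversary

The real adversary draws $g$, treats the learner as the first copy, and simulates the second. It follows the ideal game until the first round with $|\theta_t|>1/(4\sqrt{2d})$. From that round on it plays zero. Before then, $|\langle x,\theta_t\rangle|\le1/4$ for every $x$, so the observations have the required means.

Couple the two games, and let $\mathcal E$ be the event that the threshold is crossed. On $\mathcal E$, for some $m$ the martingale $(a_{0,m},\dots,a_{T,m},g_m)$ exceeds the norm $\rho=1/(8\varepsilon\sqrt{2d})$. Doob's inequality for $\exp(|\cdot|^2/4)$ gives
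$$\mathbb P(\mathcal E)\le M2^{d/2}e^{-\rho^2/4}=M2^{d/2}e^{-\kappa n/(64d)}\le Me^{-2n/d}.$$
Uniformly in $u$, the real and ideal regrets differ by at most $\mathbf 1_{\mathcal E}D\sqrt{2d}\sum_t|\theta_t|$, where $\theta_t$ is the ideal loss. Since $\mathbb E|\theta_t|^2\le\varepsilon^2d$, the mean of this bound is at most
$$\sqrt2\,\varepsilon d\,DT\sqrt{\mathbb P(\mathcal E)}\le\delta .$$

By (1) and (i), the policy's worst-case value in the definition of $V$ is at least $\mathbb E\Phi(-L)-\delta$.

Each fixed value of $g$ also defines an admissible adversary. Put $f(g)=\mathbb E[L\mid g]$. Averaging over these adversaries shows that the policy's worst-case value in the definition of $\overline V$ is at least $\mathbb E\Phi(-f(g))-\delta$. Both expectations refer to the ideal game.

### C.3 The bound on $V$

Let $\Phi^{\mathrm s}(v)=\frac12(\Phi(v)+\Phi(-v))$. By (ii), $\mathbb E\Phi(-L)=\mathbb E\Phi^{\mathrm s}(L)$.

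We can write $L=\varepsilon n(g-a_T)+w$, where $w$ is $\mathcal F_T$-measurable. Put $N=\varepsilon nJ^{-1/2}$. Lemma F.1 gives
$$\mathbb E[\Phi^{\mathrm s}(L)\mid\mathcal F_T]\ge\mathbb E_{g'}\Phi^{\mathrm s}(w+Ng')\ge\mathbb E_{g'}\Phi(Ng').$$
The second inequality holds because the middle expression is an even convex function of $w$.

Since $J\succeq I$, we have $J^{-1/2}\succeq J^{-1}$. Thus (9) gives $\operatorname{tr}(HN)\ge\frac{\varepsilon n}2\operatorname{tr}H\ge\sigma\operatorname{tr}H$. Lemma 3.6(2) yields $\mathbb E\Phi(-L)\ge G(\sigma,B)$, as required.

### C.4 The bound on $\overline V$

By (ii), $f$ is odd. Let $Q=\mathbb E[f(g)g^\top]=\mathbb E[Lg^\top]$. Since the posterior is a product over blocks, $Q$ is block diagonal, and
$$Q_m=\varepsilon\sum_{t:\,m(t)=m}\mathbb E\operatorname{Cov}(g_m\mid\mathcal F_{t-1})\succeq\varepsilon n\,\mathbb E\operatorname{Cov}(g_m\mid\mathcal F_T).$$
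Lemma F.1 gives $Q\succeq\varepsilon n\,\mathbb EJ^{-1}$. By (9), the matrix $N=Q/(2k)$ satisfies $\operatorname{tr}(HN)\ge\sigma\operatorname{tr}H$.

The function $\Phi$ is $D\sqrt{2dM}$-Lipschitz, and $(\mathbb E|f(g)|^2)^{1/2}\le\varepsilon n\sqrt{dM}$. The product of these two quantities is at most $DdM\sqrt n$. Lemmas F.2 and 3.6(2) now give
$$\mathbb E\Phi(-f(g))=\mathbb E\Phi(f(g))\ge G(\sigma,B)-2^{-k}DdM\sqrt n .$$
Together with Theorem 3.1, this proves Theorem 3.2. ∎

## D Best-of-Both-Worlds bound (Theorem 3.4)

**The policy.** Epoch $j\ge1$ has length $n_j=2^jd^2$. Set $U_0=0$. In epoch $j$, run Algorithm 1 with $M=1$ and
$$B_j(z)=\tfrac14\langle z,U_{j-1}\rangle,\qquad A^{(j)}=\tfrac12\mathbf A(17\sqrt{n_j},B_j)+\tfrac12\mathbf A(17\sqrt{n_j},0).$$
Let $L^{(j)}$ and $\hat L^{(j)}$ be the true and estimated loss sums of the epoch, and set $U_j=U_{j-1}/4+\hat L^{(j)}$. Adding a constant to $B_j$ does not change the policy.

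Put $\sigma_j=25\sqrt{n_j}$, $\eta_j=\hat L^{(j)}-L^{(j)}$ and $\delta_j=14Dn_je^{-n_j/(12d)}$. Then $\sum_j\delta_j=O(Dd)=O(Wd)$. The design $A^{(j)}$ is regular, and by (2),
$$G(12\sqrt{n_j},B;A^{(j)})\le G(\sigma_j,B)\quad\text{for }B\in\{B_j,0\}.\tag{10}$$

**Adversarial regime.** Complete the last epoch, numbered $q$, with zero losses. Let $\mu(v)=\min_z\langle z,v\rangle$, and let $\ell_j$ be the learner's loss in epoch $j$. Shift $B_j$ so that its minimum is zero. By Theorem 3.1 and (10),
$$Y_j=\ell_j-\mu(L^{(j)}+U_{j-1}/4)+\mu(U_{j-1})/4$$
satisfies $\mathbb EY_j\le\sigma_jW+\delta_j$. By (7), also $\mathbb Eh(\pm\eta_j)\le\sigma_jW+\delta_j$.

We have $\mu(L^{(j)}+U_{j-1}/4)\le\mu(U_j)+h(-\eta_j)$. Since $\mu$ is superadditive and positively homogeneous,
$$\sum_{j\le q}\big(\mu(U_j)-\tfrac14\mu(U_{j-1})\big)=\mu(U_q)+\tfrac34\sum_{j<q}\mu(U_j)\le\mu\Big(\sum_{j\le q}\hat L^{(j)}\Big)\le\mu\Big(\sum_{j\le q}L^{(j)}\Big)+\sum_{j\le q}h(\eta_j).$$
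Therefore $\max_z\mathrm{Reg}(z)\le\sum_{j\le q}(Y_j+h(-\eta_j)+h(\eta_j))$. Taking expectations and using $n_q\le T+2d^2$ proves part 1.

**Stochastically constrained regime.** We show that the errors in the estimated gaps contract across epochs, in the spirit of Gupta et al. (2019). Put $\tau_0=0$ and $\tau_j=\tau_{j-1}/4+n_j$, so that $n_j\le\tau_j\le2n_j$ for $j\ge1$. Define
$$e_j^\pm=\max_z\Big\{\pm\big(\langle z-z^*,U_j\rangle-\tau_j\Delta(z)\big)-\tfrac12\tau_j\Delta(z)\Big\}\ge0,\qquad e_j=e_j^++e_j^- .$$
Now shift $B_j$ so that $B_j(z^*)=0$. For $j\ge2$,
$$\tfrac1{16}n_j\Delta-\tfrac14e_{j-1}^-\le B_j\le\tfrac12n_j\Delta+\tfrac14e_{j-1}^+ .\tag{11}$$
The upper bound also holds for $j=1$. Put $\gamma_1=\sigma_1W$ and $\gamma_j=G(\sigma_j,n_j\Delta/16)$ for $j\ge2$. Then $G(\sigma_j,B_j)\le\gamma_j+e_{j-1}^-/4$ for every $j$.

The recursion for $U_j$ and the upper bound in (11) give
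$$e_j^\pm\le\tfrac14e_{j-1}^\pm+\tfrac14e_{j-1}^++\max_z\{\pm\langle z-z^*,\eta_j\rangle-B_j(z)\}.$$
The vector $\eta_j$ has conditional mean zero. Apply (7) and (10) conditionally and add the two signs:
$$\mathbb Ee_j\le\tfrac34\mathbb Ee_{j-1}+2(\gamma_j+\delta_j).$$
Hence $\sum_j\mathbb Ee_j\le8\sum_j(\gamma_j+\delta_j)$.

By Theorem 3.1, the expected regret against $z^*$ in epoch $j$ is at most $\gamma_j+\delta_j+\mathbb Ee_{j-1}/4$. The total is therefore at most $3\sum_j(\gamma_j+\delta_j)$. For $j\ge2$,
$$\gamma_j=\frac{n_j}{16}G\big(400n_j^{-1/2},\Delta\big)\le\frac18\int_{n_j/2}^{n_j}G(400t^{-1/2},\Delta)\,dt .$$
The integrand is nonnegative, so summing and rescaling $t$ proves part 2.

**Bounds on $\Gamma$.** Choose a design $A$ with $\mathbb Eh(A^{-1/2}g)\le2W$, and put $Y=\max_z\langle z-z^*,A^{-1/2}g\rangle$. Then $G(t^{-1/2},\Delta)\le\mathbb E(t^{-1/2}Y-\Delta_{\min})_+$. Integration gives $\Gamma(\Delta)\le\mathbb EY^2/\Delta_{\min}$. By (5) and the Gaussian Poincaré inequality, $\mathbb EY^2\le CW^2$.

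For $K$ arms, put $\alpha_1=\Delta_2/2$ and $\alpha_k=\Delta_k/2$ for $k\ge2$. Given $\nu>0$, take independent $\xi_k\sim N(0,s_k^2)$ with
$$s_k^{-2}=\frac{4\ln(k+1)+2\ln(1+\alpha_k/\nu)}{(\alpha_k+\nu)^2}.$$
Then $\mathbb E(\xi_k-\alpha_k-\nu)_+\le s_ke^{-(\alpha_k+\nu)^2/(2s_k^2)}\le\nu/(k+1)^2$. Also,
$$\max_k(\xi_k-\Delta_k)-\xi_1\le\max_{k\ge2}(\xi_k-\alpha_k)_++(-\xi_1-\alpha_1)_+ ,$$
and the right side has mean at most $3\nu$. Sampling arm $k$ with probability proportional to $s_k^{-2}$ shows that $G(t^{-1/2},\Delta)\le3\nu$ whenever $t\ge\sum_ks_k^{-2}$. Consequently,
$$\Gamma(\Delta)\le3\int_0^\infty\sum_ks_k^{-2}\,d\nu=3\sum_k\frac{4\ln(k+1)+2}{\alpha_k}.\qquad∎$$

## E Proofs for the applications

For Corollaries 4.1 and 4.2, by (2), (3) and homogeneity, it suffices to prove two statements. If the stated sum is at most one, then $G(1,6b)\le0$. If $G(1,b;A)\le0$ for some design $A$, then the sum is bounded by a universal constant.

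### E.1 Proof of Corollary 4.1

*Sufficiency.* Put
$$w_k=\frac12\Big(\frac{\ln(k+1)}{b_k^2}+\frac1{k(k+1)}\Big),\qquad\tilde b_k=\sqrt{\ln(k+1)/w_k}.$$
Then $\sum_kw_k\le1$ and $0.8\le\tilde b_k\le\sqrt2b_k$. Sample arm $k$ with probability at least $w_k$. This gives
$$G(1,4\tilde b)\le-0.8+\sum_k\mathbb E(w_k^{-1/2}g_k-3\tilde b_k)_+\le-0.8+\sqrt2\sum_k(k+1)^{-7/2}<0 .$$

*Necessity.* Suppose $\mathbb E\max_k(s_kg_k-b_k)\le0$, where $\sum_ks_k^{-2}=1$. Let $\pi$ order the arms by increasing $b_k/s_k$. Fix $j\ge2$ and let $r$ be the $j$-th smallest ratio. Among $\pi(1),\dots,\pi(j)$, let $i$ have the least $s_i$, and let $Y$ be the maximum of their $g_k$. Treating $Y\ge r$ and $Y<r$ separately gives
$$\max_k(s_kg_k-b_k)\ge s_i\big(Y-r-(r-g_i)_+\big).$$
Taking expectations gives $2r\ge\mathbb EY-1/\sqrt{2\pi}$. Since $\mathbb EY\ge1/\sqrt\pi$ and $\mathbb EY\asymp\sqrt{\ln(j+1)}$, we get $r^2\ge c\ln(j+1)$. Thus
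$$1\ge\sum_{j\ge2}s_{\pi(j)}^{-2}\ge c\sum_{j\ge2}\frac{\ln(j+1)}{b_{\pi(j)}^2}.$$
The omitted term $j=1$ of the last sum is at most $\ln2$. By the rearrangement inequality, the full sum is smallest when $\pi$ is the identity. ∎

### E.2 Proof of Corollary 4.2

Let $\Pi_j$ project onto the first $2^j$ coordinates, so that $\Phi_b(v)=\max_j(|\Pi_jv|-b_j)$. The designs are the positive semidefinite matrices of trace at most one.

*Sufficiency.* Put $w_j=\frac12(4^j/b_j^2+2^{-j-1})$, $A=\sum_jw_j2^{-j}\Pi_j$ and $\tilde b_j=2^j/\sqrt{w_j}$. Then
$$1\le\tilde b_j\le\min\{\sqrt2b_j,\,2^{3j/2+1}\},\qquad|\Pi_jA^{-1/2}g|\le\tilde b_j2^{-j/2}|\Pi_jg| .$$
Gaussian concentration gives
$$G(1,4\tilde b)\le-1+\sum_j\tilde b_j\,\mathbb E(2^{-j/2}|\Pi_jg|-3)_+\le-1+\sum_{j\ge0}2^{3j/2+1}e^{-2^{j+1}}<0 .$$

*Necessity.* If $G(1,b;A)\le0$, then $\mathbb E|\Pi_jA^{-1/2}g|\le b_j$ for each $j$. A centered Gaussian vector satisfies $\mathbb E|\xi|^2\le3(\mathbb E|\xi|)^2$, and $(A^{-1})_{ii}\ge1/A_{ii}$. Hence $\sum_{i\le2^j}1/A_{ii}\le3b_j^2$. By Cauchy–Schwarz,
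$$\sum_{2^{j-1}<i\le2^j}A_{ii}\ge\frac{4^j}{12b_j^2}.$$
Summing over $j$ gives $\sum_j4^j/b_j^2\le12$. ∎

### E.3 Proof of Corollary 4.3

*Upper bound.* Assume $0\in\mathcal Z$. In every block, use one design $A$ with $\mathbb Eh(A^{-1/2}g)\le2W$. For an interval $I$ of blocks, put $Y_I=h(\sum_{m\in I}A^{-1/2}g_m)\ge0$. These variables are subadditive over disjoint unions. By (5) and Gaussian concentration, $\mathbb EY_I^4\le CW^4|I|^2$.

Let $X_S$ be the maximum of $\sum_IY_I$ over partitions into at most $S$ intervals. Let $R$ be a power of two in $[M/S,2M/S)$. Cutting a partition at the multiples of $R$ leaves at most $2S$ pieces. Each piece is a disjoint union of dyadic intervals, with at most two of each length $l\le R$.

Apply $Y\le v+Y^4/v^3$ with $v=W(Rl)^{1/4}$, and sum the second term over all dyadic intervals of length $l$. This gives
$$\mathbb EX_S\le\sum_{l=1,2,4,\dots,R}\big(4SW(Rl)^{1/4}+CMWl^{1/4}R^{-3/4}\big)\le C_1W\sqrt{SM}.$$
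By (5), $X_S$ is a $2\sqrt{2\pi}W\sqrt M$-Lipschitz function of $g$. So a universal $C_2$ satisfies
$$\mathbb E(X_S-C_2W\sqrt{SM})_+\le2^{-S}W\sqrt M .$$
Summing over $S\ge1$ gives $\mathbb E\max_S\{X_S-(C_2+1)W\sqrt{SM}\}\le0$. Theorem 3.2 and homogeneity now give the upper bound.

*Lower bound.* Let $B(u)=0$ if $S(u)\le S$, and $B(u)=\infty$ otherwise. Divide the blocks into $S$ intervals of length at least $M/(2S)$. For any schedule and any such interval $I$, operator convexity of the inverse gives
$$\sum_{m\in I}A_m^{-1}\succeq|I|\Big(\frac1{|I|}\sum_{m\in I}A_m\Big)^{-1}.$$
Each interval therefore contributes at least $W\sqrt{|I|}$, so $G(1,B)\ge W\sqrt{SM/2}$. Apply Theorem 3.2. ∎

## F Auxiliary lemmas

The first lemma contains the Cramér–Rao bound and a reverse form of the comparison of Hargé (2004). We include a proof by stochastic localization (Eldan, 2013).

**Lemma F.1.** *Let $X$ have density $e^{-\Lambda}$, where $\Lambda$ is a strictly convex quadratic plus a smooth function that is bounded together with its first two derivatives. Suppose $\nabla^2\Lambda\preceq J$ for some $J\succ0$. Then $\operatorname{Cov}(X)\succeq J^{-1}$, and every convex Lipschitz $F$ satisfies*
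$$\mathbb EF(X)\ge\mathbb EF(\mathbb EX+J^{-1/2}g).$$

*Proof.* Integration by parts gives $\mathbb E[(X-\mathbb EX)\nabla\Lambda^\top]=I$ and $\mathbb E[\nabla\Lambda\nabla\Lambda^\top]=\mathbb E\nabla^2\Lambda\preceq J$. Expanding the second moment of $X-\mathbb EX-J^{-1}\nabla\Lambda(X)$ proves the covariance bound.

For the second claim, change variables so that $J=I$. Observe the process $sX+\beta_s$, where $\beta$ is an independent Brownian motion. Let $a_s$ and $C_s$ be the posterior mean and covariance at time $s$. The posterior satisfies the hypotheses with $(1+s)I$ in place of $J$, so $C_s\succeq(1+s)^{-1}I$. The filtering equation is $da_s=C_s\,d\tilde\beta_s$ for a Brownian motion $\tilde\beta$, and $a_s\to X$ in $L^2$.

Put $\phi(s,a)=\mathbb EF(a+(1+s)^{-1/2}g)$. By Itô's formula and the heat equation, the drift of $\phi(s,a_s)$ is
$$\tfrac12\operatorname{tr}\big((C_s^2-(1+s)^{-2}I)\nabla_a^2\phi\big)\ge0 .$$
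The stochastic integral is a martingale, because $\nabla_a\phi$ is bounded and $a_s$ is square integrable. Hence $\phi(0,\mathbb EX)\le\lim_{s\to\infty}\mathbb E\phi(s,a_s)=\mathbb EF(X)$. ∎

The second lemma applies the argument for Pisier's $K$-convexity bound to a convex function in place of a norm.

**Lemma F.2.** *Let $f$ be an odd vector-valued function with $\mathbb E|f(g)|^2<\infty$, and let $Q=\mathbb E[f(g)g^\top]$. If $F$ is convex and $\ell$-Lipschitz, then for every integer $k\ge1$,*
$$\mathbb EF(f(g))\ge\mathbb EF\big(Qg/(2k)\big)-2^{-k}\ell\,(\mathbb E|f(g)|^2)^{1/2}.$$

*Proof.* By Bernstein's inequality, every odd polynomial $p$ of degree at most $k$ satisfies $p'(0)\le2k\max_{|\rho|\le1/2}p(\rho)$. By separation, the point $(\frac1{2k},0,\dots,0)$ lies in the convex hull of the odd moment curve $\{(\rho,\rho^3,\dots):|\rho|\le\frac12\}$, taken up to degree $k$. So some probability measure $\nu$ on $[-\frac12,\frac12]$ has mean $1/(2k)$ and vanishing odd moments of orders $3$ to $k$.

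The operator $\mathcal T_\rho f(g)=\mathbb E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')$ multiplies the Hermite component of degree $j$ by $\rho^j$. The function $f$ has only odd components, and its linear component is $Qg$. Thus $\int\mathcal T_\rho f\,d\nu$ differs from $Qg/(2k)$ by at most $2^{-k}(\mathbb E|f(g)|^2)^{1/2}$ in $L^2$. Jensen's inequality gives $\mathbb EF\big(\int\mathcal T_\rho f\,d\nu\big)\le\mathbb EF(f(g))$, and the Lipschitz property completes the proof. ∎
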